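\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bs}{\mathfrak{b}}
\newcommand{\ms}{\mathfrak{m}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\probbox}[1]{\par\smallskip\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{#1}}\par\smallskip}

\title{\bfseries Size of the trajectory bound for continuous-time\\ LTI systems with integer coefficients}
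\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ integer matrix whose entries have total bit size at most $L$.
Boundedness of the trajectories of $\dot x=Ax$ is decidable in time polynomial in $L$.
We ask how large the bound $M(A)=\sup_{t\geq0}\lVert e^{At}\rVert$ can be when it is finite.
Over asymptotically stable matrices, the largest value of $\log_2M(A)$ is $\frac n4(L-n^2)+O(L)$, and allowing one undamped frequency does not change this.
With two undamped frequencies it jumps to $\frac n3(L-n^2)+O(L)$, and it stays there up to $n/3$ frequencies.
For more frequencies, we determine the leading term within a factor $3/2$.
It follows that the bound has $\Theta(L^{3/2})$ bits in the worst case.
For large $n$ and entries of modulus at most $H$, we show that the largest finite bound is $(nH)^{\Theta(n^2)}$, even for $H=1$.
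The same construction shows that the smallest distance between distinct eigenvalues of an $n\times n$ matrix with entries in $\{0,1\}$ is $n^{-\Theta(n^2)}$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The subject of this paper is the size of the trajectories of a Linear Time Invariant (LTI) system $\dot x=Ax$ with integer coefficients, given that they are bounded; see Problems \ref{prob-bits} and \ref{prob-height} in Section \ref{sec-results}.
We determine how many bits the bound can have, as a function of the number of bits of $A$.
The answer depends on the number of undamped frequencies of the system: the first one has no effect on the leading term, and the second one multiplies it by $4/3$.

Berger and Jungers \cite{berger} proved that boundedness is decidable in polynomial time.
Their algorithm answers ``YES'' or ``NO''.
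To use a positive answer, for instance to choose a word length that excludes overflow or to write down a Lyapunov function, one also needs the bound itself.
Over the reals, no bound follows from the size of the entries, since a stable matrix can be arbitrarily close to one with unbounded trajectories.
Over the integers there is a worst case for each input size.
To our knowledge, it has not been studied.

A theme of \cite{berger} is that boundedness is more delicate than asymptotic stability, because of the eigenvalues on the imaginary axis.
Both properties are nevertheless decidable in polynomial time.
The size of the bound is a quantity for which the two classes provably differ.

\emph{Objectives and methodology.}
Our main theorem is obtained by
\begin{enumerate}
\item showing that a large bound forces several roots of the minimal polynomial to cluster near one point of the imaginary axis;
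\item limiting the tightness of the cluster by three integrality constraints, one for two damped modes, one for two undamped modes and one for a mode of each kind;
\item constructing sparse matrices that attain the resulting bounds, when there are at most $n/3$ undamped frequencies.
\end{enumerate}
The worst stable systems are cascades of two equal, weakly damped ladders.
The worse behavior at two frequencies comes from one such ladder, driven at resonance by an undamped system of dimension four.

\emph{Comparison with the literature.}
Transient growth is usually estimated from the resolvent \cite{spijker,trefethen} or from the location of the roots \cite{polyak}.
Recently, Li and Zhou \cite{li} compared it with the best quadratic Lyapunov bound and studied the hardness of computing and approximating it.
Our question is an extremal one for integer data.
It is closer to the results of Alon and Vu \cite{alon} on ill-conditioned $0$--$1$ matrices, and to the condition number bounds of Malajovich \cite{malajovich}.

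The use of discriminants and resultants to separate roots is classical \cite{mahler64}, and sums of two roots are treated in \cite{bdps}.
Such estimates readily give a bound with polynomially many bits.
The work in Steps 1 and 2 lies in obtaining the exact leading term.
In Step 3, the ladder is a matrix in Schwarz form \cite{schwarz}, and the localization of eigenvectors of tridiagonal matrices is familiar from Wilkinson's examples \cite{wilkinson}.
Our example with two frequencies has a characteristic polynomial with a long factor that is linear in a parameter and a short factor that is quadratic in it.
This pattern is due to Bugeaud and Dujella \cite{bugeaud}, who used it to produce close roots of reducible polynomials, without a stability requirement.

For matrices with small entries, the closest work is that of Abrams, Landau, Pommersheim and Srivastava \cite{abrams}.
They construct matrices with entries in $\{0,\ldots,H\}$ and two eigenvalues at distance at most $H^{-n^2/16+o(n^2)}$, and $0$--$1$ matrices with distance at most $2^{-n^2/64+o(n^2)}$.
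Mahler's lower bound is $(nH)^{-O(n^2)}$.
Using \cite{alon}, we obtain the missing factor $\log n$ in the exponent, with a construction that also has bounded trajectories.
We do not improve their constant for large $H$.

\emph{Outline.}
Section \ref{sec-results} states the two problems and the results.
Section \ref{sec-prelim} collects classical estimates.
The total bit size is treated in Section \ref{sec-bits}, and matrices with bounded entries in Section \ref{sec-height}.
Auxiliary proofs are in the Appendix.
Statements marked ``Folk'' are standard, and are proved in the form that we need.

\emph{Notation.}
Logarithms are in base $2$, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.
We write $\lVert\cdot\rVert$ for the Euclidean and spectral norms, and $e_j$ for the $j$th coordinate vector.
Roots of polynomials are listed with multiplicity.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
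\section{Problem statement and main results}\label{sec-results}

We measure the input as in \cite{berger}.

\begin{definition}[Bit size]
For $a\in\ZZ$, let $\bs(a)=\lceil\log(\lvert a\rvert+1)\rceil+1$.
For an integer matrix $A=(a_{jk})$, let $\bs(A)=\sum_{j,k}\bs(a_{jk})$.
\end{definition}

Thus the $n\times n$ zero matrix has bit size $n^2$, and $-I$ has bit size $n^2+n$.

\begin{definition}
The \emph{peak} of $A\in\RR^{n\times n}$ is $M(A)=\sup_{t\geq0}\lVert e^{At}\rVert$.
We call $A$ \emph{bounded} if $M(A)<\infty$, and \emph{Hurwitz} if all its eigenvalues have negative real part.
An \emph{undamped frequency} of $A$ is a number $\omega>0$ such that $i\omega$ is an eigenvalue.
The number of distinct undamped frequencies is denoted by $\nu(A)$; it is at most $n/2$.
\end{definition}

A rational matrix $B/q$ with $q>0$ has the same peak as $B$, so we only consider integer matrices.

\probbox{\begin{problem}\label{prob-bits}
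Given $n$, $L$ and $\nu$, find the maximum $\Pi(n,L,\nu)$ of $\log M(A)$ over all bounded $A\in\ZZ^{n\times n}$ with $\bs(A)\leq L$ and $\nu(A)\leq\nu$.
\end{problem}}

\begin{theorem}\label{thm-bits}
Let $n\geq1$, $L\geq n^2+n$ and $0\leq\nu\leq n/2$ be integers.
\begin{itemize}
\item[(i)] If $\nu\leq1$, then $\Pi(n,L,\nu)=\frac n4(L-n^2)+O(L)$.
The same formula holds for the maximum over Hurwitz matrices.
\item[(ii)] If $2\leq\nu\leq n/3$, then $\Pi(n,L,\nu)=\frac n3(L-n^2)+O(L)$.
\item[(iii)] If $\nu\geq2$ and $\nu>n/3$, then $\frac n3(L-n^2)-O(L)\leq\Pi(n,L,\nu)\leq\nu(L-n^2)+O(L)$.
\end{itemize}
\end{theorem}

Theorem \ref{thm-bits} is proved in Section \ref{sec-bits}.
We do not know the exact leading term in case (iii).
Optimizing over the dimension gives the following.

\begin{corollary}\label{cor-bits}
Among square integer matrices of any dimension $n$ and of bit size at most $L$, where $L\geq2$, the maximum of $\log M(A)$ is
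\begin{itemize}
\item $\frac1{6\sqrt3}L^{3/2}+O(L)$ over Hurwitz matrices;
\item $\frac2{9\sqrt3}L^{3/2}+O(L)$ over bounded matrices with $\nu(A)\leq n/3$;
\item between $\frac2{9\sqrt3}L^{3/2}-O(L)$ and $\frac1{3\sqrt3}L^{3/2}+O(L)$ over all bounded matrices.
\end{itemize}
Moreover, there is a Hurwitz integer matrix $A$ with $\bs(A)\leq L$ such that every integer matrix $P\succ0$ with $A^\top P+PA\preceq0$ has $\bs(P)\geq\frac1{6\sqrt3}L^{3/2}-O(L)$.
\end{corollary}

\begin{proof}
See Appendix \ref{app-cor}.
\end{proof}

The extremal matrices in Theorem \ref{thm-bits} have at most three large entries.
The second problem asks what happens when no entry is large.

\probbox{\begin{problem}\label{prob-height}
Given $n$ and $H$, find the maximum of $\log M(A)$ over all bounded $A\in\{-H,\ldots,H\}^{n\times n}$.
\end{problem}}

\begin{theorem}\label{thm-height}
There is $n_0$ such that the following holds for all integers $n\geq n_0$ and $H\geq1$.
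\begin{itemize}
\item[(i)] The maximum in Problem \ref{prob-height} is $\Theta(n^2\log(nH))$.
\item[(ii)] The smallest distance between two distinct eigenvalues of a matrix in $\{0,\ldots,H\}^{n\times n}$ is $(nH)^{-\Theta(n^2)}$.
\end{itemize}
\end{theorem}

Theorem \ref{thm-height} is proved in Section \ref{sec-height}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary results}\label{sec-prelim}

We use the Kreiss matrix theorem in continuous time.

\begin{proposition}[{\cite{spijker}; see \cite[\S18]{trefethen}}]\label{pro-kreiss}
For every bounded $A\in\RR^{n\times n}$,
\[
M(A)\leq en\sup_{\re z>0}\,(\re z)\,\lVert(zI-A)^{-1}\rVert .
\]
\end{proposition}

The eigenvalues of $A$ may have very different magnitudes, so we compare them on the Riemann sphere.
For $x,y\in\CC$, let
\[
\br x=\sqrt{1+\lvert x\rvert^2},\qquad\rho(x,y)=\frac{\lvert x-y\rvert}{\br x\br y}.
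\]
The function $\rho$ is the chordal metric.
It satisfies the triangle inequality and $\rho\leq1$.
For a monic polynomial $f$, let $\ms(f)$ be the sum of $\log\br\lambda$ over its roots $\lambda$.
For $A\in\ZZ^{n\times n}$, let
\begin{equation}\label{eq-ell}
\ell(A)=\sum_{j}\log\Big(1+\sum_k\lvert a_{jk}\rvert\Big)\leq\sum_{j,k}\log(1+\lvert a_{jk}\rvert)\leq\bs(A)-n^2 .
\end{equation}

\begin{proposition}[Folk]\label{pro-resolvent}
Let $A\in\ZZ^{n\times n}$ have minimal polynomial $\mu$, of degree $d$.
Then $\ms(\mu)\leq\ell(A)+n/2$ and, whenever $\mu(z)\neq0$,
\[
\lVert(zI-A)^{-1}\rVert\leq n\,2^{n+\ell(A)}\,\frac{\br z^{d-1}}{\lvert\mu(z)\rvert}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app-resolvent}.
\end{proof}

\begin{proposition}[Folk]\label{pro-liouville}
Let $f_1,f_2$ be monic integer polynomials of degrees $d_1,d_2$.
\begin{itemize}
\item[(a)] If $f_1$ and $f_2$ are coprime, then the sum of $\log(1/\rho(\lambda,\lambda'))$ over all roots $\lambda$ of $f_1$ and $\lambda'$ of $f_2$ is at most $d_2\ms(f_1)+d_1\ms(f_2)$.
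\item[(b)] If $f_1$ has simple roots, then the sum of $\log(1/\rho(\lambda,\lambda'))$ over all ordered pairs of distinct roots of $f_1$ is at most $2d_1\ms(f_1)$.
\end{itemize}
All terms in these sums are nonnegative.
\end{proposition}

\begin{proof}
See Appendix \ref{app-liouville}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm-bits}}\label{sec-bits}

\subsection{The two factors of the minimal polynomial}

All our upper bounds come from the next theorem, which is proved in Steps 1 and 2.

\begin{theorem}\label{thm-upper}
Let $A\in\ZZ^{n\times n}$ be bounded.
Put $c=n/4$ if $\nu(A)\leq1$, and $c=\max\{n/3,\nu(A)\}$ otherwise.
Then $\log M(A)\leq(c+4)\,\ell(A)+O(n^2)$.
\end{theorem}

Fix such a matrix $A$, with minimal polynomial $\mu$.
The roots of $\mu$ lie in the closed left half-plane, and those on the imaginary axis are simple (see, e.g., \cite{berger}).
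The monic GCD of $\mu(s)$ and $\mu(-s)$ is therefore the product of the factors $s-\lambda$ with $\re\lambda=0$.
By Gauss's lemma,
\[
\mu(s)=s^\epsilon g(s)h(s),\qquad\epsilon\in\{0,1\},
\]
where $g$ and $h$ are monic integer polynomials, the roots of $g$ are simple, nonzero and imaginary, and the roots of $h$ have negative real part.
Let
\[
p=\deg h,\qquad q=\deg g=2\nu(A),\qquad\alpha=\ms(h),\qquad\beta=\ms(g).
\]
By Proposition \ref{pro-resolvent},
\begin{equation}\label{eq-budget}
p+q\leq n,\qquad\alpha+\beta\leq\ell(A)+n/2 .
\end{equation}
Thus the damped and the undamped modes share both the dimension and the bits.

\subsection{Step 1: From the peak to a cluster of roots}

Since $A$ is real, it suffices in Proposition \ref{pro-kreiss} to consider points $z$ with $\re z>0$ and $\im z\geq0$.
Fix such a point.
For each root $\lambda$ of $\mu$, let
\[
\kappa(\lambda)=\log\frac1{\rho(z,\lambda)}\geq0 .
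\]
If $\lambda'$ is a root, then $\re\lambda'\leq0<\re z$ gives $\rho(z,-\overline{\lambda'})\leq\rho(z,\lambda')$.
By the triangle inequality, any two roots (possibly equal) therefore satisfy
\begin{equation}\label{eq-close}
\min\{\kappa(\lambda),\kappa(\lambda')\}\leq1+\log\frac1{\rho(\lambda,\lambda')},\qquad
\min\{\kappa(\lambda),\kappa(\lambda')\}\leq1+\log\frac1{\rho(\lambda,-\overline{\lambda'})},
\end{equation}
with the convention $\log(1/0)=\infty$.

Let $u_1\geq u_2\geq\cdots$ be the values of $\kappa$ at the roots of $h$ with positive imaginary part.
Let $v_1\geq v_2\geq\cdots$ be its values at the roots of $g$ with positive imaginary part.
We extend both sequences by zeros, and define
\[
T=\sum_ju_j+\sum_jv_j-\max\{u_1,v_1\}.
\]
The largest term is left out because a single root near the axis does not cause a large peak.

\begin{lemma}\label{lem-cluster}
It holds that $\log\big((\re z)\lVert(zI-A)^{-1}\rVert\big)\leq T+\ell(A)+2(\alpha+\beta)+O(n)$.
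\end{lemma}

\begin{proof}
Let $\lambda_*$ be a root of $\mu$ that maximizes $\kappa$.
We have $\re z\leq\lvert z-\lambda_*\rvert$, and $\br z/\lvert z-\lambda\rvert\leq2^{\kappa(\lambda)}$ for each of the other roots.
By Proposition \ref{pro-resolvent}, the left-hand side is at most $\Gamma+\ell(A)+O(n)$, where $\Gamma=\sum_\lambda\kappa(\lambda)-\kappa(\lambda_*)$.

For $\lambda\neq0$, let $\sigma(\lambda)=\log(\br\lambda^2/\lvert\lambda\rvert)\geq0$.
The product of the nonzero roots of $\mu$ is a nonzero integer, so
\begin{equation}\label{eq-sigma}
\sum_{\lambda\neq0}\sigma(\lambda)\leq2(\alpha+\beta).
\end{equation}

Consider a root $\lambda\neq0$ with $\im\lambda\leq0$.
It lies in the quadrant opposite to $z$, and hence $\lvert z-\lambda\rvert^2\geq\lvert z\rvert^2+\lvert\lambda\rvert^2$.
This gives $\rho(z,\lambda)\geq\min\{1,\lvert\lambda\rvert\}/\br\lambda\geq\lvert\lambda\rvert/\br\lambda^2$, that is, $\kappa(\lambda)\leq\sigma(\lambda)$.

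Let $x_1=\max\{u_1,v_1\}$.
Let $\kappa_0=\kappa(0)$ if $\epsilon=1$, and $\kappa_0=0$ otherwise.
Since $\kappa(\lambda_*)\geq\max\{x_1,\kappa_0\}$,
\[
\Gamma\leq T+\min\{x_1,\kappa_0\}+\sum_{\lambda\neq0,\ \im\lambda\leq0}\sigma(\lambda).
\]
If the minimum is positive, then $0$ is a root and $x_1=\kappa(\lambda_1)$ for a root with $\im\lambda_1>0$.
By \eqref{eq-close}, the minimum is then at most $1+\log(1/\rho(0,\lambda_1))\leq1+\sigma(\lambda_1)$.
In all cases, \eqref{eq-sigma} gives $\Gamma\leq T+2(\alpha+\beta)+1$.
\end{proof}

\subsection{Step 2: Bounding the cluster}

We compare $T$ with the three sums
\begin{gather*}
U=\sum_{j,k}\min\{u_j,u_k\}=\sum_j(2j-1)u_j,\qquad
V=\sum_{j\neq k}\min\{v_j,v_k\}=\sum_j(2j-2)v_j,\\
W=\sum_{j,k}\min\{u_j,v_k\}.
\end{gather*}
The diagonal terms are present in $U$ but not in $V$.
Indeed, a damped root must keep some distance from its mirror image in the imaginary axis, whereas an undamped root is its own mirror image.

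\begin{lemma}\label{lem-three}
It holds that
\[
U\leq p\alpha+n^2,\qquad V\leq q\beta+n^2,\qquad W\leq\tfrac12(q\alpha+p\beta)+n^2 .
\]
\end{lemma}

\begin{proof}
The polynomial $(-1)^ph(-s)$ is monic and coprime to $h$.
Its roots are the numbers $-\overline{\lambda'}$ with $h(\lambda')=0$.
By Proposition \ref{pro-liouville}(a), the sum of $\log(1/\rho(\lambda,-\overline{\lambda'}))$ over all ordered pairs of roots of $h$ is at most $2p\alpha$.
The pairs with both roots in the open upper half-plane contribute exactly as much as their conjugate pairs, and so at most $p\alpha$.
The second inequality in \eqref{eq-close} now gives the bound on $U$.

The other two bounds follow by the same halving, with the first inequality in \eqref{eq-close}.
For $V$, apply Proposition \ref{pro-liouville}(b) to $g$.
For $W$, apply Proposition \ref{pro-liouville}(a) to $h$ and $g$.
\end{proof}

\begin{lemma}\label{lem-lp}
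With $c$ as in Theorem \ref{thm-upper}, it holds that $T\leq(c+1)(\alpha+\beta)+O(n^2)$.
\end{lemma}

\begin{proof}
We write $\lesssim$ for an inequality that holds up to an additive term $O(n^2)$, and we use Lemma \ref{lem-three} throughout.

\emph{Case 1: $\nu(A)\geq2$ and $u_1\geq v_2$.}
Merge the two sequences into $x_1\geq x_2\geq\cdots$, so that $T=\sum_{j\geq2}x_j$.
Only $v_1$ can exceed $u_1$, and thus $u_1\geq x_2$.
It follows that
\[
3T\leq\sum_j(2j-2)x_j+\sum_ju_j=U+V+2W\lesssim(p+q)(\alpha+\beta).
\]

\emph{Case 2: $\nu(A)\geq2$ and $u_1<v_2$.}
Here $T=\sum_ju_j+\sum_{j\geq2}v_j$.
The first sum is at most $\min\{U,W/2\}$ and the second is at most $V/2$.
For any $\theta\in[0,1]$,
\[
T\leq(1-\theta)U+\frac\theta2W+\frac12V\lesssim\Big((1-\theta)p+\frac{\theta q}4\Big)\alpha+\Big(\frac{\theta p}4+\frac q2\Big)\beta .
\]
If $q\geq2p$, take $\theta=0$; both coefficients are then at most $q/2=\nu(A)$.
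If $q<2p$, take
\[
\theta=\frac{4(2p-q)}{3(4p-q)}\in(0,2/3].
\]
The coefficient of $\alpha$ is then $(p+q)/3$.
Since $4p-q\geq2p$, the coefficient of $\beta$ is at most $(2p-q)/6+q/2=(p+q)/3$.

\emph{Case 3: $\nu(A)\leq1$ and $v_1\leq u_2$.}
This includes the case $\nu(A)=0$.
Here $T=v_1+\sum_{j\geq2}u_j$.
We have $W\geq2v_1$, and $u_1\geq u_2$ gives $U\geq4\sum_{j\geq2}u_j$.
Hence
\[
T\leq\frac U4+\frac W2\lesssim\frac{(p+q)\alpha+p\beta}4\leq\frac n4(\alpha+\beta).
\]

\emph{Case 4: $\nu(A)=1$ and $v_1>u_2$.}
Here $T=\min\{u_1,v_1\}+\sum_{j\geq2}u_j=W$.
Moreover, $g(s)=s^2+\omega^2$ with $\omega\geq1$, and $\beta=2\log\br\omega$.

Suppose that $h$ has a root $\lambda$ with $\im\lambda>0$ and $\lvert\lambda\rvert\geq\omega/2$.
The pair $\lambda,\bar\lambda$ gives $\alpha\geq\beta-2$, so that $\beta\leq(\alpha+\beta)/2+1$.
Thus $W\lesssim\alpha+p\beta/2\lesssim\alpha+\frac n4(\alpha+\beta)$.

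Otherwise, every root $\lambda$ of $h$ with $\im\lambda>0$ satisfies $\rho(\lambda,i\omega)\geq\omega/(2\br\omega\br\lambda)\geq1/(3\br\lambda)$.
Then \eqref{eq-close} gives $W\lesssim\alpha$.
\end{proof}

Case 4 explains the threshold at two frequencies.
A single frequency can only use many bits by being large, and a damped mode in resonance with it must then be large as well.
With two frequencies, $g$ can use twice as many bits as $h$, which is what equality in Case 1 requires.

\begin{proof}[Proof of Theorem \ref{thm-upper}]
By Proposition \ref{pro-kreiss} and Lemmas \ref{lem-cluster} and \ref{lem-lp}, $\log M(A)\leq\ell(A)+(c+3)(\alpha+\beta)+O(n^2)$.
We conclude with \eqref{eq-budget} and $c\leq n/2$.
\end{proof}

\subsection{Step 3: Construction of extremal matrices}

For integers $m\geq3$ and $w\geq100$, let $R_m\in\ZZ^{m\times m}$ and $G\in\ZZ^{4\times4}$ be
\[
R_m=\begin{bmatrix}
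0&1\\
-w&0&1\\
&-1&0&1\\
&&-2&0&\ddots\\
&&&\ddots&\ddots&1\\
&&&&-2&-1
\end{bmatrix},\qquad
G=\begin{bmatrix}0&1&0&0\\-w&0&0&1\\0&0&0&1\\0&1&-2w&0\end{bmatrix}.
\]
The subdiagonal of the ladder $R_m$ consists of $-w$, then $-1$, then $m-3$ entries $-2$.
Its only nonzero diagonal entry is the last one.

The matrix $G$ is the first-order form of $\ddot y_1+wy_1=\dot y_2$, $\ddot y_2+2wy_2=\dot y_1$.
Its characteristic polynomial is
\begin{equation}\label{eq-G}
\chi_G(s)=(s^2+w)(s^2+2w)-s^2 .
\end{equation}
For $\omega^2=w$, $w+2$ and $2w$, the value of $\chi_G(i\omega)$ is $w$, $6-w$ and $2w$ respectively.
Hence $G$ has four distinct imaginary eigenvalues, and one of its two frequencies satisfies
\[
w<\omega^2<w+2 .
\]
In the rest of this section, $\omega$ denotes this frequency.
The matrix $G$ is chosen so that $\omega$ is exactly the frequency of the localized mode of the \emph{infinite} ladder.
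The next lemma bounds the effect of truncating the ladder and damping its far end.

\begin{lemma}\label{lem-ladder}
The matrix $R_m$ is Hurwitz.
With $\delta=(8/w)^{m-2}$, it satisfies $\lvert e_2^\top(i\omega I-R_m)^{-1}e_2\rvert\geq1/\delta$, and it has an eigenvalue within distance $2\delta$ of $i\omega$.
\end{lemma}

\begin{proof}
See Appendix \ref{app-ladder}.
\end{proof}

\begin{lemma}\label{lem-examples}
With $\delta$ as above, let
\[
A_1=\begin{bmatrix}R_m&I\\0&R_m\end{bmatrix},\qquad
A_2=\begin{bmatrix}R_m&e_2e_2^\top\\0&G\end{bmatrix}.
\]
Then $A_1$ is Hurwitz and $M(A_1)\geq1/(2e\delta)$.
The matrix $A_2$ is bounded, $\nu(A_2)=2$ and $M(A_2)\geq1/(2\delta)$.
\end{lemma}

\begin{proof}
The upper right block of $e^{A_1t}$ is $te^{R_mt}$.
By Lemma \ref{lem-ladder}, its norm is at least $te^{-2\delta t}$.
Take $t=1/(2\delta)$.

The spectra of $R_m$ and $G$ are disjoint, so $A_2$ is similar to $R_m\oplus G$.
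It is thus bounded, with two undamped frequencies.
An eigenvector of $G$ for $i\omega$ is $y=(1,i\omega,\gamma,i\omega\gamma)^\top$, where $\gamma=(w-\omega^2)/(i\omega)$.
Since $\lvert\gamma\rvert\leq1$, we have $\lVert y\rVert\leq2\omega$.
Put $x=i\omega(i\omega I-R_m)^{-1}e_2$, so that $\lVert x\rVert\geq\omega/\delta$.
Then $(x,y)$ is an eigenvector of $A_2$ for $i\omega$, and
\[
e^{A_2t}\begin{bmatrix}0\\y\end{bmatrix}=e^{i\omega t}\begin{bmatrix}x\\y\end{bmatrix}-\begin{bmatrix}e^{R_mt}x\\0\end{bmatrix}.
\]
Letting $t\to\infty$ gives $M(A_2)\geq\lVert x\rVert/\lVert y\rVert\geq1/(2\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-bits}]
The upper bounds follow from Theorem \ref{thm-upper}, from \eqref{eq-ell} and from $n^2\leq L$.

For the lower bounds, let $C$ be a large absolute constant.
If $n\leq6$ or $L-n^2\leq Cn$, then $n(L-n^2)=O(L)$ and the matrix $-I$ suffices.
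Assume otherwise.
We take $w=2^k$ with $k\geq7$, so that $\log(1/\delta)=(m-2)(k-3)$.

For (i), use $A_1$ with $m=\lfloor n/2\rfloor$, and append a diagonal entry $-1$ if $n$ is odd.
The bit size is $n^2+2k+O(n)$, so we can take $k=(L-n^2)/2-O(n)$.
This is at least $7$ if $C$ is large enough.
Lemma \ref{lem-examples} gives $\log M\geq(m-2)(k-3)-3\geq\frac n4(L-n^2)-O(L)$.

For (ii) and (iii), use $A_2$ with $m=n-4$.
The bit size is $n^2+3k+O(n)$, so we can take $k=(L-n^2)/3-O(n)$.
Lemma \ref{lem-examples} gives $\log M\geq(n-6)(k-3)-1\geq\frac n3(L-n^2)-O(L)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm-height}}\label{sec-height}

In Section \ref{sec-bits}, a very \emph{large} frequency was attenuated at each site of a ladder.
A matrix with small entries has no very large eigenvalue, but it can have a very \emph{small} one.
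We therefore replace the ladder by its inverse, which still has small entries.
The small eigenvalue is supplied by the following result.

\begin{proposition}[from \cite{alon}]\label{pro-alon}
For all large enough $k$ and all $H\geq1$, there is an invertible $B\in\{0,\ldots,H\}^{k\times k}$ such that some entry of $B^{-1}$ has modulus at least $(kH)^{k/4}$.
\end{proposition}

\begin{proof}
Alon and Vu proved that the largest possible modulus of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$.
The bidiagonal matrix with $1$ on the diagonal and $H$ above it gives $H^{k-1}$.
For large $k$, the larger of these numbers is at least $(k^{2k/5})^{5/8}(H^{k-1})^{3/8}\geq(kH)^{k/4}$.
\end{proof}

Let $k$ be large and let $B$ be as above.
Put $\tilde B=\left[\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right]$, and choose a coordinate vector $b\in\RR^{2k}$ with $\lVert\tilde B^{-1}b\rVert\geq(kH)^{k/4}$.

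Let $J$ be the adjacency matrix of the path on $2k$ vertices.
The system $Jy=e_r$ reads $y_{j-1}+y_{j+1}=(e_r)_j$, with $y_0=y_{2k+1}=0$.
The equations with odd $j$ determine the even coordinates from the left, and those with even $j$ determine the odd coordinates from the right.
So $J^{-1}$ exists, has entries in $\{0,\pm1\}$ and has zero diagonal.
Define
\[
S=\begin{bmatrix}\tilde B&be_1^\top\\e_1b^\top&J^{-1}\end{bmatrix},\qquad
S'=S+vv^\top,\qquad
Z=\begin{bmatrix}S&uu^\top\\0&S'\end{bmatrix},
\]
where $u=(b,0)$ and $v=(0,e_{2k})$ are coordinate vectors of $\RR^{4k}$.
The matrices $S$ and $S'$ are symmetric, and the entries of $Z$ lie in $\{-H,\ldots,H\}$.

\begin{lemma}\label{lem-inverse}
For large enough $k$, independently of $H$, the matrix $Z$ is diagonalizable with real spectrum.
Moreover, $S$ has a real unit eigenvector $\xi$, with eigenvalue $\lambda$, such that $\gamma=\lvert u^\top\xi\rvert$ and $\eta=\lvert v^\top\xi\rvert$ satisfy
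\[
0<2\lvert\lambda\rvert\leq(kH)^{-k/5},\qquad\gamma\geq\lvert\lambda\rvert,\qquad0<\eta\leq4\gamma\,(2\lvert\lambda\rvert)^{2k-2}.
\]
Finally, $S'$ has an eigenvalue $\lambda'$ with $0<\lvert\lambda'-\lambda\rvert\leq\eta$.
\end{lemma}

\begin{proof}
See Appendix \ref{app-inverse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-height}]
If the entries of $A$ have modulus at most $H$, then $\ell(A)\leq n\log(1+nH)$.
For bounded $A$, Theorem \ref{thm-upper} gives $\log M(A)=O(n^2\log(nH))$.
For arbitrary $A$, apply Proposition \ref{pro-liouville}(b) to the square-free part of the minimal polynomial.
With Proposition \ref{pro-resolvent} and $\lvert x-y\rvert\geq\rho(x,y)$, this shows that distinct eigenvalues are at distance at least $(nH)^{-O(n^2)}$.

For the converse bounds, let $k=\lfloor n/16\rfloor$.
We construct matrices of dimension $16k$, to be padded with zero rows and columns.

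(i) Let $A=\left[\begin{smallmatrix}0&Z\\-Z&0\end{smallmatrix}\right]$.
It is unitarily similar to $iZ\oplus(-iZ)$, so it is bounded by Lemma \ref{lem-inverse}.
The upper right block of $e^{iZt}$ is
\[
X(t)=i\int_0^te^{iS(t-s)}uu^\top e^{iS's}\,\mathrm ds .
\]
Since $S'$ is symmetric and $\lVert(S'-\lambda I)\xi\rVert=\eta$, we have $\lVert e^{iS's}\xi-e^{i\lambda s}\xi\rVert\leq\eta s$.
Therefore $\lvert\xi^\top X(t)\xi\rvert\geq\gamma^2t-\gamma\eta t^2/2$.
Taking $t=\gamma/\eta$, we get
\[
M(A)\geq\frac{\gamma^3}{2\eta}\geq\frac1{32}(2\lvert\lambda\rvert)^{-(2k-4)}\geq\frac1{32}(kH)^{k(2k-4)/5}=(nH)^{\Omega(n^2)}.
\]

(ii) The numbers $\lambda$ and $\lambda'$ are distinct eigenvalues of $Z$, at distance at most $\eta\leq(nH)^{-\Omega(n^2)}$.
Write $Z=Z_+-Z_-$, where $Z_\pm$ have entries in $\{0,\ldots,H\}$.
The matrix $\left[\begin{smallmatrix}Z_+&Z_-\\Z_-&Z_+\end{smallmatrix}\right]$ is similar to $Z\oplus(Z_++Z_-)$, so it also has the eigenvalues $\lambda$ and $\lambda'$.
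\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

In the worst case, the bound on the trajectories of a bounded integer system of bit size $L$ has $\Theta(L^{3/2})$ bits.
We found the exact leading term for systems with at most $n/3$ undamped frequencies.
It is larger by a factor $4/3$ than for asymptotically stable systems, and the whole increase occurs at the second frequency.

Three questions remain open.
The first is the leading term for more than $n/3$ frequencies.
There, our upper bound rests on Mahler's discriminant estimate for two close roots of one polynomial, and the optimal exponent in root separation is itself a long-standing problem (see \cite{bugeaud}).
The second is the constant in Theorem \ref{thm-height}.
The third is the discrete-time analogue, where the common denominator of the matrix can no longer be removed by rescaling time.

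%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Corollary \ref{cor-bits}}\label{app-cor}

The maximum of $n(L-n^2)$ over real $n\geq0$ is $\frac2{3\sqrt3}L^{3/2}$, attained at $n=\sqrt{L/3}$.
Rounding $n$ changes the value by $O(L)$.
The upper bounds thus follow from Theorem \ref{thm-upper} and \eqref{eq-ell}, and the lower bounds from Theorem \ref{thm-bits}.

Let $P\succ0$ be an integer matrix with $A^\top P+PA\preceq0$.
Then $x^\top Px$ does not increase along trajectories, so $M(A)^2\leq\lVert P\rVert\,\lVert P^{-1}\rVert$.
We have $\lVert P\rVert\leq\sum_jP_{jj}$.
By $\det P\geq1$ and Hadamard's inequality, $\lVert P^{-1}\rVert\leq\operatorname{tr}P^{-1}\leq\sum_j\prod_{k\neq j}P_{kk}$.
Both sums are at most $\prod_j(1+P_{jj})\leq2^{\bs(P)}$.
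Hence $\bs(P)\geq\log M(A)$, which gives the last assertion.\qed

\subsection{Proof of Proposition \ref{pro-resolvent}}\label{app-resolvent}

The Mahler measure of a polynomial is the modulus of its leading coefficient times $\prod_\lambda\max\{1,\lvert\lambda\rvert\}$.
It is multiplicative, and it is at most the maximum modulus on the unit circle.
In degree $r$, the sum of the moduli of the coefficients is at most $2^r$ times the measure \cite{mahler60}.

For $\lvert z\rvert=1$, each minor of $zI-A$ has modulus at most the product of the $1$-norms of its rows, and hence at most $2^{\ell(A)}$.
So the characteristic polynomial $\chi$ and the entries of $\operatorname{adj}(zI-A)$ have measure at most $2^{\ell(A)}$.
Since $\mu$ divides $\chi$ and $\br\lambda\leq\sqrt2\max\{1,\lvert\lambda\rvert\}$, the bound on $\ms(\mu)$ follows.

As $\mu(A)=0$, the matrix $Q(z)=\mu(z)(zI-A)^{-1}$ is a polynomial of degree $d-1$.
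It satisfies $(\chi/\mu)Q=\operatorname{adj}(zI-A)$, and the monic polynomial $\chi/\mu$ has measure at least $1$.
Each entry of $Q$ thus has measure at most $2^{\ell(A)}$, and modulus at most $2^{n+\ell(A)}\br z^{d-1}$ at $z$.
The spectral norm is at most $n$ times the largest modulus of an entry.\qed

\subsection{Proof of Proposition \ref{pro-liouville}}\label{app-liouville}

In (a), the product of the numbers $\lvert\lambda-\lambda'\rvert$ is the modulus of the resultant, which is a nonzero integer.
The product of the numbers $\br\lambda\br{\lambda'}$ is $2^{d_2\ms(f_1)+d_1\ms(f_2)}$.
In (b), the first product is the modulus of the discriminant, again a nonzero integer, and the second is $2^{2(d_1-1)\ms(f_1)}$.
The terms are nonnegative because $\rho\leq1$.\qed

\subsection{Proof of Lemma \ref{lem-ladder}}\label{app-ladder}

Let $-w_1,\ldots,-w_{m-1}$ be the subdiagonal of $R_m$.
Let $D$ be diagonal with $D_1=1$ and $D_{j+1}=D_j/w_j$.
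Then $DR_m+R_m^\top D=-2D_me_me_m^\top$.
So an eigenvector whose eigenvalue has nonnegative real part must have last coordinate zero.
The tridiagonal recurrence then forces all its coordinates to vanish, which is impossible.
Hence $R_m$ is Hurwitz.

For $\lvert s\rvert\geq4$, let $\phi_s(x)=1/(s+2x)$.
On the closed unit disc we have $\lvert s+2x\rvert\geq\lvert s\rvert/2$.
So $\phi_s$ maps this disc into the disc of radius $2/\lvert s\rvert$, with Lipschitz constant at most $8/\lvert s\rvert^2$.
Let $f(s)$ be the image of $1/2$ under the $(m-2)$-fold iterate of $\phi_s$; note that $\phi_s(1/2)=1/(s+1)$.
Eliminating the coordinates $m,m-1,\ldots,3$ and $1$ from $sI-R_m$ leaves the Schur complement
\[
\Phi(s)=s+\frac ws+f(s).
\]
Thus the zeros of $\Phi$ with $\lvert s\rvert\geq4$ are eigenvalues of $R_m$, and at the other points of this region $e_2^\top(sI-R_m)^{-1}e_2=1/\Phi(s)$.

Let $s=i\omega$ and $x_*=-(s+w/s)$.
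Then $\lvert x_*\rvert=(\omega^2-w)/\omega\leq1/5$.
By \eqref{eq-G},
\[
2x_*^2+sx_*-1=\frac{(s^2+w)(s^2+2w)-s^2}{s^2}=0,
\]
so $x_*$ is a fixed point of $\phi_s$.
Consequently,
\[
\lvert\Phi(i\omega)\rvert=\lvert f(i\omega)-x_*\rvert\leq(8/\omega^2)^{m-2}\,\lvert\tfrac12-x_*\rvert\leq\delta,
\]
which is the bound on the resolvent.

Now let $\lvert s-i\omega\rvert\leq1$, and recall that $\omega>10$.
Cauchy's estimate on the circle of radius $1$ around $s$ gives $\lvert f'(s)\rvert\leq1/4$.
Also $\lvert1+w/s^2\rvert\leq(2\omega+3)/(\omega-1)^2\leq1/3$.
Hence $\lvert\Phi'(s)-2\rvert\leq1$.
On the circle $\lvert s-i\omega\rvert=2\delta$, which lies in this disc, we get
\[
\lvert\Phi(s)-2(s-i\omega)\rvert\leq\delta+2\delta<\lvert2(s-i\omega)\rvert .
\]
By Rouch\'e's theorem, $\Phi$ has a zero inside the circle.\qed

\subsection{Proof of Lemma \ref{lem-inverse}}\label{app-inverse}

\emph{Invertibility.}
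Suppose that $S(x,y)=(x',0)$.
The second block row gives $y=-(b^\top x)Je_1=-(b^\top x)e_2$.
So $y_1=0$, and the first block row gives $\tilde Bx=x'$.
Taking $x'=0$ shows that $S$ is invertible.
Taking $x'=b$ shows that
\begin{equation}\label{eq-Sinv}
\lVert S^{-1}u\rVert\geq(kH)^{k/4}.
\end{equation}

\emph{Diagonalizability.}
Let $(x,y)$ be an eigenvector of $S$, with eigenvalue $\lambda\neq0$.
Multiplying the second block row by $J$ gives
\begin{equation}\label{eq-chain}
y=\lambda Jy-(b^\top x)e_2 .
\end{equation}
Assume that $y_{2k}=0$.
Rows $2k,2k-1,\ldots,3$ of \eqref{eq-chain} give in turn $y_{2k-1}=\cdots=y_2=0$.
Row $1$ then gives $y_1=0$, and row $2$ gives $b^\top x=0$.
So every eigenvector of $S$ that is orthogonal to $v$ is orthogonal to $u$.

Let $\calU$ be the span of these eigenvectors.
Then $u,v\in\calU^\perp$, and both $\calU$ and $\calU^\perp$ are invariant under $S$ and $S'$.
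On $\calU^\perp$, the matrices $S$ and $S'$ have no common eigenvalue.
Indeed, eigenvectors $\xi,\xi'\in\calU^\perp$ for a common eigenvalue would satisfy $0=\xi^\top(S'-S)\xi'=(v^\top\xi)(v^\top\xi')$.
One of them would then be an eigenvector of $S$ orthogonal to $v$, and would lie in $\calU$.

On $\calU\oplus\calU$, the matrix $Z$ acts as $S\oplus S$.
On $\calU^\perp\oplus\calU^\perp$, it is block triangular, and its diagonal blocks are symmetric with disjoint spectra.
Hence $Z$ is diagonalizable with real spectrum.

\emph{The eigenvector.}
Write $u=\sum_j\gamma_j\xi_j$, where the $\gamma_j\xi_j$ are the nonzero projections of $u$ on the eigenspaces of $S$, with $\lVert\xi_j\rVert=1$ and $0<\gamma_j\leq1$.
There are at most $4k$ terms, and each $\xi_j$ lies in $\calU^\perp$.
By \eqref{eq-Sinv}, one term $\gamma\xi$, with eigenvalue $\lambda$, satisfies
\[
\frac\gamma{\lvert\lambda\rvert}\geq\frac{(kH)^{k/4}}{2\sqrt k}\geq2(kH)^{k/5}
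\]
when $k$ is large.
This gives $2\lvert\lambda\rvert\leq(kH)^{-k/5}\leq1/2$ and $\gamma\geq\lvert\lambda\rvert$.
As $\xi$ is not orthogonal to $u$, we also have $\eta>0$.

Write $\xi=(x,y)$.
Since $\lVert J\rVert\leq2$, equation \eqref{eq-chain} gives $y=-\gamma\sum_{j\geq0}\lambda^jJ^je_2$.
The last coordinate of $J^je_2$ vanishes for $j<2k-2$.
Therefore
\[
\eta\leq\gamma\sum_{j\geq2k-2}(2\lvert\lambda\rvert)^j\leq4\gamma\,(2\lvert\lambda\rvert)^{2k-2}.
\]

Finally, $\xi\in\calU^\perp$ and $\lVert(S'-\lambda I)\xi\rVert=\eta$.
So the restriction of $S'$ to $\calU^\perp$ has an eigenvalue $\lambda'$ within distance $\eta$ of $\lambda$.
It differs from $\lambda$, because the restrictions of $S$ and $S'$ to $\calU^\perp$ have disjoint spectra.\qed

\end{document}
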